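# Comparing the noise geometry of neural representations with few trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial-to-trial variability is part of a neural code, and the *stochastic shape distance* of Duong et al. (2023) compares it across networks. The sample-size theory of Pospisil et al. (2024) covers only mean responses. Here we determine how accurately the stochastic distance can be estimated from $N$ neurons, $M$ stimuli and $R\ll N$ repeats. For concentrated noise with covariance spectra in $[1,\kappa]$, the minimax error is

$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(1+o(1))k_\star},\qquad k_\star=\min\left\{\frac R2,\ \frac{\log M}{\log(N/R)}\right\},$$

when $k_\star\to\infty$ and $\log\log M=o(\log(N/R))$. A new moment estimator attains this exponent, and no estimator improves on it. In particular, polynomially many stimuli cannot compensate for a polynomial shortage of repeats. Detecting a difference in shape is much cheaper: about $(N/R)^2$ stimuli are necessary and sufficient. These results give the exchange rate between stimuli and repeats in experiments on noise geometry.

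## 1 Introduction

Shape distances compare two neural populations after rotating one onto the other (Williams et al., 2021). They are usually applied to trial-averaged responses. However, what can be decoded from a population also depends on the covariance of its noise, which changes with the stimulus. Duong et al. (2023) therefore introduced a stochastic shape distance, in which one rotation must align the means and the noise covariances of all stimuli at once.

Pospisil et al. (2024) began the statistical theory of shape distances in high dimensions. They bounded the error of the plug-in estimator, reduced its bias with a method of moments, and observed that two repeats per stimulus suffice to remove the effect of noise. They left aside the comparison of the noise itself. Later theory for kernel distances also targets mean responses (Xiong et al., 2026). Chen et al. (2026) study the distance between a single pair of Gaussians, with no unknown alignment. Nejatbakhsh et al. (2023) pool covariance estimates across stimuli by assuming that they vary smoothly.

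We ask what pooling can achieve without such smoothness. When $R\ll N$, no individual noise covariance can be estimated. But the distance is a single number, and there may be many stimuli. We prove upper and lower bounds on the minimax error whose exponents match, including the leading constant. They say that $(N/R)^k$ stimuli with $2k$ repeats give access to interactions of degree $k$ between noise covariances, and that in the worst case nothing more can be learned.

The obstacle differs from the one for mean responses, where the distance depends only on the spectra of a few matrices. Here the unknown rotation cannot be eliminated, and its roughly $N^2/2$ degrees of freedom can hide an agreement between networks that is present at every stimulus.

## 2 Background and Problem Setting

Networks $i$ and $j$ each respond $R$ times to each of the stimuli $z_1,\dots,z_M$. All trials are independent, and repeats are identically distributed. The response of network $i$ to $z$ is a random vector in $\mathbb R^N$ with mean $\mu_i(z)$ and covariance $\Sigma_i(z)$. Estimators see only the responses.

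Fix $\kappa>1$ and $B$. For both networks and every stimulus, we assume

$$\|\mu\|_2\le B\sqrt N,\qquad I\preceq\Sigma\preceq\kappa I,\qquad \text{the response is a $B$-Lipschitz function of a standard Gaussian vector.}\tag{1}$$

We take $B\ge B_0(\kappa)$, where $B_0(\kappa)\ge\sqrt\kappa$ is specified in App. C.3. The class then includes Gaussian noise, as well as Gaussian noise passed through a Lipschitz network. The positive constants $c,C$ depend only on $\kappa$ and $B$. We write $\tau=\operatorname{Tr}/N$, and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Stochastic Shape Distance.** The Bures distance between covariances is (Bhatia et al., 2019)

$$\mathcal B^2(\Sigma,\Sigma')=\min_{U\in O(N)}\|\Sigma^{1/2}-\Sigma'^{1/2}U\|_F^2=N\big[\tau\Sigma+\tau\Sigma'-2F(\Sigma,\Sigma')\big],$$

where $F(\Sigma,\Sigma')=\|\Sigma^{1/2}\Sigma'^{1/2}\|_*/N=\tau[(\Sigma\Sigma')^{1/2}]$. The cost per neuron of an alignment $Q$ at stimulus $z$ is

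$$W_z(Q)=\frac1N\Big[\|\mu_i(z)-Q\mu_j(z)\|_2^2+\mathcal B^2\big(\Sigma_i(z),Q\Sigma_j(z)Q^{\mathsf T}\big)\Big].$$

Our target is the squared distance of Duong et al. (2023) on the presented stimuli,

$$\rho^2=\min_{Q\in O(N)}\frac1M\sum_{m=1}^MW_{z_m}(Q).\tag{2}$$

Section 3.4 treats a population of stimuli. The minimax error is $\mathfrak R=\inf_{\hat\rho^2}\sup\mathbb E|\hat\rho^2-\rho^2|$, with the supremum over all pairs of networks satisfying (1).

Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\sigma=(\sqrt\kappa+1)/2$. The covariances allowed by (1) are exactly

$$\Sigma(S)=I+\tfrac{\kappa-1}2(I+S)=\sigma^2(1+2qS+q^2),\qquad S=S^{\mathsf T},\ \|S\|\le1.\tag{3}$$

**Effective Degree.** Let $C_\star$ be a sufficiently large constant depending on $\kappa$ and $B$, and put $\Lambda=C_\star\log^2M$. With $K(x)=\min\{R/2,\ \log M/\log x\}$, define

$$k_-=K\Big(\frac{\Lambda N}R\Big),\qquad k_\star=K\Big(\frac NR\Big),\qquad k_+=K\Big(\frac N{\Lambda R}\Big).$$

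These numbers agree to first order when $\log\log M=o(\log(N/R))$.

## 3 Results

We first construct an estimator and bound its error. We then show that its exponent is optimal, and finally consider the easier task of detecting a difference.

### 3.1 A moment estimator and nonasymptotic bounds on its performance

We follow the plan of Pospisil et al. (2024), which builds on Kong and Valiant (2017): replace the square root by a polynomial and estimate each monomial without bias. Because we minimize over $Q$ afterwards, the monomials must be estimated uniformly over alignments.

**Lemma 1 (App. B.1).** *Let $r,k\le N$ and $M\le e^N$. Let $X_{ml}$, for $m\le M$ and $l\le k$, be $N\times r$ matrices. Suppose that all their columns are independent, centered, $B$-Lipschitz functions of standard Gaussian vectors. Put $\hat A_{ml}=X_{ml}X_{ml}^{\mathsf T}/r$, $A_{ml}=\mathbb E\hat A_{ml}$ and $\Gamma=(CN/r)^k$. With probability at least $1-e^{-3N}$,*

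$$\sup_{\|T_1\|,\dots,\|T_k\|\le1}\Big|\frac1M\sum_m\tau\big(\hat A_{m1}T_1\cdots\hat A_{mk}T_k-A_{m1}T_1\cdots A_{mk}T_k\big)\Big|\le\sqrt{\frac\Gamma M}+\frac\Gamma M .$$

Each degree costs a factor of about $N/R$ in stimuli, so the choice of polynomial matters. Approximating $\sqrt x$ on $[1,\kappa^2]$ and substituting $\Sigma\Sigma'$ gives error about $((\kappa-1)/(\kappa+1))^{k/2}$ at degree $k$. Using all words in the two matrices does better.

**Lemma 2 (App. B.2).** *For each $k\ge1$ there is an explicit polynomial $\mathcal P_k$ in two noncommuting variables, of degree at most $k$, whose coefficients have absolute sum at most $C^k$, such that*

$$|F(\Sigma,\Sigma')-\tau\mathcal P_k(\Sigma,\Sigma')|\le Cq^k$$

*in every dimension, whenever $I\preceq\Sigma,\Sigma'\preceq\kappa I$.*

The **estimator of degree $k$**, for $1\le k\le R/2$, is defined as follows.

1. For each network and stimulus, pair the trials and form the differences $(x-x')/\sqrt2$. Split these into $k$ batches of size $r=\lfloor R/(2k)\rfloor$. This gives $k$ independent unbiased covariance estimates.
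2. In $W_{z_m}(Q)$, replace $F$ by $\tau\mathcal P_k$. In every word, including $\tau\Sigma_i$ and $\tau\Sigma_j$, replace the $l$th covariance by its estimate from batch $l$.
3. Replace $\|\mu_i-Q\mu_j\|_2^2$ by $(\bar x-Q\bar y)^{\mathsf T}(\bar x'-Q\bar y')$, using averages over two disjoint halves of the trials.
4. Average over stimuli, minimize over $Q$, and clip to $[0,4B^2+2\kappa]$.

The estimator of degree zero returns $0$.

**Theorem 1 (App. B.3).** *Assume (1), $R\le N$ and $3\le M\le e^N$. The estimator of degree $\lfloor k_-\rfloor$ satisfies*

$$\mathbb E|\hat\rho^2-\rho^2|\le Cq^{k_-}.$$

### 3.2 Hidden alignments and a lower bound for every estimator

Could a different method see past degree $k_\star$? To show that it cannot, we divide the neurons into $k$ groups arranged in a ring. At each stimulus, the noise in neighboring groups is coupled through a random orthogonal matrix, which we call a *link*. The odd links belong to one network and the even links to the other. The cost of a groupwise alignment depends only on the product of the aligned links around the ring, and this product has an effect of size about $q^k$.

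Each trial reveals the action of each link on one random vector. We show that, with substantially fewer than $(N/R)^k$ stimuli, these observations cannot reveal whether one alignment closes all the rings.

Formally, fix $n\le p$ and a sign $s$. Each stimulus $m$ has links $U_{m1},\dots,U_{mk}\in O(p)$. For every link $U$ we observe $(G,UG)$, where $G$ is a fresh $p\times R$ standard Gaussian matrix. We compare two priors.

- **Free prior.** All links are independent and Haar distributed.
- **Closed prior.** Draw independent Haar matrices $Q_1,\dots,Q_k\in O(n)$ once. Let $\tilde Q_{ma}=Q_a\oplus O_{ma}$, with independent Haar $O_{ma}\in O(p-n)$. For each $m$, draw $k-1$ independent Haar links and determine the last by

$$U_{mk}\tilde Q_{mk}\cdots U_{m1}\tilde Q_{m1}=sI.\tag{4}$$

**Lemma 3 (App. C.1).** *Suppose either $k\ge10$ and $p=n$, or $k=2$ and $p\ge300n$. There is an absolute constant $C_0$ such that, if*

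$$M\left(\frac{C_0(R+\log M)}p\right)^k\le1,$$

*then the laws of the observations under the two priors are within $1/10$ in total variation.*

This accounts for the term $\log M/\log(N/R)$. A separate moment-matching construction accounts for $R/2$.

**Theorem 2 (Lower Bound, App. C.2–C.3).** *If $M\ge C_\star$ and $N/R\ge C_\star\Lambda$, then*

$$\mathfrak R\ge c\,(1+k_+)^{-3/2}q^{k_+}.$$

*If $k_+<R/2$, this holds already for Gaussian responses with mean zero.*

Combining the two theorems gives our main result.

**Corollary 1.** *Consider any sequence of problems with $M\ge C_\star$, $N/R\to\infty$ and $\log\log M=o(\log(N/R))$. Then $\mathfrak R\to0$ if and only if $k_\star\to\infty$, and in that case*

$$\mathfrak R=q^{(1+o(1))k_\star}.$$

### 3.3 Detecting a difference in shape

Often one needs only the order of magnitude of $\rho$, or a test of $\rho=0$. Degree two is enough for these tasks.

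**Theorem 3 (App. D).** *Put $\eta=N/(R\sqrt M)$.*

*(a) Assume (1), $4\le R\le N$ and $M\le e^N$. There is an estimator $\hat\Delta$ such that, with probability at least $0.9$,*

$$\rho^2-C\eta\le\hat\Delta\le\kappa\rho^2+C\eta .$$

*(b) Let $M\ge C$ and $N\ge2$. Even for Gaussian responses with mean zero, no test distinguishes $\rho=0$ from*

$$\rho^2\ge c\min\Big\{1,\ \frac N{(R+\log M)\sqrt M}\Big\}$$

*with both error probabilities at most $1/3$.*

For $R\ge\log M$, the detection threshold is therefore of order $\min\{1,\eta\}$. For smaller $R$ it is determined up to a logarithm.

### 3.4 Extension to sampled stimuli and singular covariances

Suppose the stimuli are drawn independently from a distribution $P$, and the target is $\rho_P^2=\min_Q\mathbb E_{z\sim P}W_z(Q)$. The costs are bounded and $C$-Lipschitz in $Q$ for the operator norm. Hoeffding's inequality on a $1/M$-net of $O(N)$ gives

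$$\mathbb E|\rho^2-\rho_P^2|\le CN\sqrt{(\log M)/M}.$$

Theorem 1 holds with this term added. Theorem 2 holds unchanged, because both of its constructions draw stimuli independently from a distribution. If $R\le N^{1-\delta}$ for a fixed $\delta>0$, then $M\ge N^{\delta k_\star}$, so the added term is $o(q^{k_\star})$ as $k_\star\to\infty$. In that regime Corollary 1 also holds for $\rho_P^2$.

The assumption $\Sigma\succeq I$ is not needed for the consistency criterion. The function $\sqrt x$ on $[0,\kappa^2]$ has a Chebyshev approximation of degree $\lfloor k/2\rfloor$ with error $C/k$ and absolute coefficient sum at most $C^k$. Applying it to $\Sigma\Sigma'$ in place of Lemma 2 gives error $C/(1+k_-)$, by the same proof. The lower bound persists because the class has grown.

## 4 Applications to Experimental Design

**Failure of the plug-in estimator.** Substituting sample means and unbiased sample covariances into (2) can make identical networks look completely different.

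**Proposition 1 (App. B.4).** *Let both networks respond with $\mathcal N(0,I)$ to every stimulus, so that $\rho=0$. Suppose $R\ge2$, $M\le e^N$, $N/R\to\infty$ and $MR/N\to\infty$. Then the plug-in estimate of $\rho^2$ is at least $2-o_{\mathbb P}(1)$.*

The value $2$ is the largest possible Bures cost per neuron at unit average variance. This bias is upward, whereas Pospisil et al. (2024) found a downward bias for mean responses.

**Allocating trials.** In the regime of Corollary 1, error $\varepsilon$ corresponds to degree $k=\log(1/\varepsilon)/\log(1/q)$. It takes

$$R\ge(2+o(1))k\qquad\text{and}\qquad M\ge(N/R)^{(1+o(1))k}.$$

If $R\le N^{1-\delta}$ and $M\le N^A$, then $k_\star\le A/\delta$, and the minimax error stays bounded away from zero. By contrast, the distance between mean responses can be estimated with error $C\sqrt{N/(MR)}$ for every $R\ge2$, by (9) below. Only the total number of trials enters that bound. For noise geometry, repeats are worth more than stimuli. Even for detection, doubling $R$ is worth quadrupling $M$.

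## 5 Discussion

We have determined the exponent of the minimax error for stochastic shape distances when repeats are scarce. The method of moments remains the right approach, but its gains come from pooling stimuli. For a single pair of centered Gaussians, the distance depends only on two spectra, which can be estimated from $o(N)$ trials (Kong and Valiant, 2017). Theorem 2 shows that this becomes impossible for any fixed $M\ge C_\star$.

Several ingredients have precedents. Polynomial approximation and moment matching are standard in functional estimation (Cai and Low, 2011), and App. C.3 adapts the few-repeats obstruction of Tian et al. (2017). Accelerating a series by a conformal map is classical (Niethammer and Varga, 1983). Gadgets whose spectra depend on a hidden global parity appear in streaming lower bounds (Li and Woodruff, 2016). Second-moment arguments with a hidden alignment appear in graph matching (Wu et al., 2023), and Kunisky et al. (2024) use invariant polynomials to bound likelihood ratios. What is new here is a ring construction and a noncommutative approximation that meet at the same rate $q^k$ and the same sample size $(N/R)^k$.

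Our results are statistical. The estimator requires a global minimization over $O(N)$, as the distance itself does, and we do not give a polynomial-time algorithm. Theorem 2 does not cover $R$ within a factor of order $\log^2M$ of $N$, or larger. Finally, the term $R/2$ is proved necessary using non-Gaussian noise, and might be improvable under exact Gaussianity.

## A Appendix: Background

### A.1 Two elementary estimates

If $I\preceq\Sigma,\Sigma'\preceq\kappa I$, then

$$\tfrac1{4\kappa}\|\Sigma-\Sigma'\|_F^2\le\mathcal B^2(\Sigma,\Sigma')\le\tfrac14\|\Sigma-\Sigma'\|_F^2.\tag{5}$$

For the upper bound, take $U=I$ and use that $\sqrt x$ is $\frac12$-Lipschitz on $[1,\infty)$. For the lower bound, put $X=\Sigma^{1/2}$ and $Y=\Sigma'^{1/2}U$, and write $\Sigma-\Sigma'=(X-Y)X^{\mathsf T}+Y(X-Y)^{\mathsf T}$.

For $0<x<1$, write $|1+xe^{\mathrm i\theta}|=f_0(x)+2\sum_{u\ge1}f_u(x)\cos u\theta$. Contracting the Fourier integral of $\sqrt{(1+xw)(1+x/w)}$ onto the cut $[-x,0]$ gives

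$$f_u(x)=\frac{(-1)^{u-1}}\pi\int_0^xt^{u-1}\sqrt{(1-xt)(x/t-1)}\,dt\qquad(u\ge1).$$

Bounding $1-xt$ below by $1-x^2$ leaves a beta integral. Hence, for $x\in\{q,q^2\}$,

$$|f_u(x)|\ge c\,x^uu^{-3/2},\qquad|f_{u+1}(x)|\le x|f_u(x)|.\tag{6}$$

### A.2 Concentration inequalities

The unit ball of a $d$-dimensional normed space, and any subset of it, has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$.

**Hanson–Wright** (Adamczak, 2015). If $\xi$ is a centered $B$-Lipschitz image of a standard Gaussian vector, then for any fixed matrix $H$, with probability at least $1-2e^{-u}$,

$$|\xi^{\mathsf T}H\xi-\mathbb E\xi^{\mathsf T}H\xi|\le C(\sqrt u\,\|H\|_F+u\|H\|).$$

**Haar concentration** (Meckes, 2019, Theorem 5.17). Let $n\ge3$, and condition on the determinants of independent Haar matrices in $O(n)$. A function of these matrices that is $L$-Lipschitz for the joint Frobenius norm is sub-Gaussian about its mean, with variance proxy $CL^2/n$.

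### A.3 Representations of the orthogonal group

For a partition $\lambda$, let $\mathbb S_\lambda(\mathbb C^n)$ be the Schur module and $s_\lambda$ its character. If $\lambda$ has fewer than $p/2$ rows, let $V_\lambda$ be the corresponding irreducible representation of $O(p)$, and $d_\lambda$ its dimension. We use the following facts (Gelbart, 1974; Goodman and Wallach, 2009).

**(R1)** Let $2e<p$. An irreducible representation of $O(p)$ has nonzero $O(p-e)$-fixed vectors only if it is $V_\lambda$ for a partition with at most $e$ rows. The fixed space is then $\mathbb S_\lambda(\mathbb C^e)$ as an $O(e)$-module.

**(R2)** $V_\lambda\subseteq\mathbb S_\lambda(\mathbb C^p)$. Also $d_\lambda\ge s_\lambda(1^h)$ for $h=\lfloor p/2\rfloor$, since a highest weight vector generates $\mathbb S_\lambda(\mathbb C^h)$ under $U(h)\subset O(p)$.

**(R3)** The polynomials in $n\times n$ matrices $Z_1,\dots,Z_M$ that are invariant under $Z_m\mapsto QZ_mQ'$, for $Q,Q'\in O(n)$, are spanned by products of the traces $\operatorname{Tr}(Z_{m_1}Z_{m_2}^{\mathsf T}\cdots Z_{m_{2l-1}}Z_{m_{2l}}^{\mathsf T})$.

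## B Appendix: Moment Estimator Theory

### B.1 Proof of Lemma 1

Gaussian concentration and a net argument show that $\|X_{ml}\|^2\le C_1N$ for all $Mk\le e^{2N}$ matrices, except with probability $e^{-3N}/2$. Take $C_1\ge1$ and put $\gamma=C_1N/r$. On this event $\|\hat A_{ml}\|\le\gamma$. We always have $\|A_{ml}\|\le B^2$.

Fix $l$, and let $H_1,\dots,H_M$ be independent of $X_{1l},\dots,X_{Ml}$. Apply Hanson–Wright conditionally to the concatenation of the columns of these $X_{ml}$, with $u=10k^2N^2$. With probability at least $1-2e^{-u}$,

$$\Big|\sum_m\tau\big((\hat A_{ml}-A_{ml})H_m\big)\Big|\le Ck^2\Big[\Big(\gamma\sum_m\tau(H_m^{\mathsf T}H_m)\Big)^{1/2}+\gamma\max_m\|H_m\|\Big].\tag{7}$$

Fix contractions $T_1,\dots,T_k$. We use (7) twice for each $l$, and intersect these events with the operator norm event. Define

$$Y_{ml}=\hat A_{m1}T_1\cdots\hat A_{ml}T_l,\qquad v_l=\sum_m\tau(Y_{ml}^{\mathsf T}Y_{ml}),$$

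with $Y_{m0}=I$ and $v_0=M$.

First take $H_m=Y_{m,l-1}^{\mathsf T}Y_{m,l-1}$. Then $\|H_m\|\le\gamma^{2l-2}$ and $\sum_m\tau H_m^2\le\gamma^{2l-2}v_{l-1}$. Since $\hat A_{ml}^2\preceq\gamma\hat A_{ml}$,

$$v_l\le\gamma\sum_m\tau(\hat A_{ml}H_m)\le\gamma\Big[B^2v_{l-1}+Ck^2\big(\sqrt{\gamma^{2l-1}v_{l-1}}+\gamma^{2l-1}\big)\Big]\le C\gamma v_{l-1}+Ck^4\gamma^{2l}.$$

By induction, $v_l\le C^l(\gamma^lM+k^4\gamma^{2l})$.

Next telescope the difference of products in the lemma. Its $l$th term has the form (7), with $H_m=T_lA_{m,l+1}T_{l+1}\cdots A_{mk}T_kY_{m,l-1}$. Here $\|H_m\|\le B^{2k}\gamma^{l-1}$ and $\sum_m\tau(H_m^{\mathsf T}H_m)\le B^{4k}v_{l-1}$. Summing over $l$ and absorbing powers of $k$ bounds the sum over stimuli by

$$C^k\big(\sqrt{\gamma^kM}+\gamma^k\big).\tag{8}$$

Finally, let each $T_l$ range over a $1/(2k)$-net of the operator norm ball. There are at most $(1+4k)^{kN^2}\le e^{2k^2N^2}$ tuples, so all uses of (7) succeed except with probability $4ke^{-8k^2N^2}\le e^{-3N}/2$. The expression is multilinear in $T_1,\dots,T_k$, so its supremum is at most twice its maximum on the net. Dividing (8) by $M$ proves the lemma. ∎

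### B.2 Proof of Lemma 2

Write $\Sigma=\Sigma(S)$ and $\Sigma'=\Sigma(S')$ as in (3). For $0<w<1$ define

$$g(w)=\tau\Big[\big((1+2wS+w^2)(1+2wS'+w^2)\big)^{1/2}\Big],$$

so that $F(\Sigma,\Sigma')=\sigma^2g(q)$. We claim that $g$ extends analytically to the unit disc, with $|g|\le4$.

For $x\in\mathbb C\setminus[-1,1]$, the segment $x+[-1,1]$ generates a closed convex cone $\mathcal C_x$ of opening less than $\pi$. If $(x+S)(x+S')v=\lambda v$ with $v\ne0$, then

$$\lambda=\frac{v^*(x+S')v}{v^*(x+S)^{-1}v}.$$

By the spectral theorem, the numerator is a nonzero element of $\mathcal C_x$, and the denominator is a nonzero element of the conjugate cone. Thus $\lambda$ is a product of two nonzero elements of $\mathcal C_x$, and has exactly one square root in $\mathcal C_x$.

Let $\psi(x)$ be the average of these roots, counted with multiplicity. Locally in $x$, all of them come from one analytic branch of the square root, with values in a slightly larger cone. Hence $\psi$ is analytic, by the holomorphic functional calculus.

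The function $2w\,\psi((w+w^{-1})/2)$ is analytic for $0<|w|<1$ and agrees with $g$ on $(0,1)$. It is an average of square roots of the eigenvalues of $(1+2wS+w^2)(1+2wS'+w^2)$, a matrix of norm at most $16$. It is therefore bounded by $4$, and the singularity at zero is removable. This proves the claim.

Write $g(w)=\sum_lg_lw^l$. Cauchy's estimate gives $|g_l|\le4$, so

$$\Big|F(\Sigma,\Sigma')-\sigma^2\sum_{l\le k}g_lq^l\Big|\le\frac{4\sigma^2q^{k+1}}{1-q}.$$

For small $w$,

$$g(w)=\sum_e\binom{1/2}e\tau(Z^e),\qquad Z=(1+2wS+w^2)(1+2wS'+w^2)-I.$$

Every letter $S$ or $S'$ carries a factor $w$. So $g_l$ is the normalized trace of a universal polynomial in $S,S'$ of degree at most $l$. The coefficients of $Z$ are majorized by those of $(1+w)^4-1$, which is below $1/2$ at $w=1/10$. Hence this polynomial has absolute coefficient sum at most $2\cdot10^l$. Substituting the affine expressions for $S,S'$ in terms of $\Sigma,\Sigma'$ gives $\mathcal P_k$. ∎

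### B.3 Proof of Theorem 1

Let $k=\lfloor k_-\rfloor$. If $k=0$, the claim follows from $\rho^2\le4B^2+2\kappa$. Otherwise $2k\le R$, $k\le\log M$ and $M\ge(\Lambda N/R)^k$. The error is at most the uniform error of the estimated objective, which has three parts.

**Means.** The estimated mean cost consists of four terms $\pm\tau(Tuv^{\mathsf T})$, with $T$ orthogonal and $u,v$ independent trial averages. By (1), $\mathbb E\|uv^{\mathsf T}-\mathbb Euv^{\mathsf T}\|_F^2\le CN^2/R$. Since $|\tau(TA)|\le\|A\|_F/\sqrt N$, the expected uniform error after averaging over stimuli is at most

$$C\sqrt{N/(MR)}.\tag{9}$$

This is at most $C\Lambda^{-k/2}$.

**Approximation.** Lemma 2 contributes at most $Cq^k$ for every $Q$.

**Words.** The differences $(x-x')/\sqrt2$ satisfy the hypotheses of Lemma 1, and $r\ge R/(4k)$. By cyclicity of the trace, each word has the form in that lemma, with $T_l\in\{I,Q,Q^{\mathsf T}\}$. For every length up to $k$,

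$$\Gamma/M\le(Ck/\Lambda)^k\le(C/C_\star)^k.$$

After multiplying by the absolute coefficient sum $C^k$, the total error is at most $Cq^k$ for large $C_\star$. There are fewer than $2^{k+1}$ words. The failure probability is thus at most $2^{k+1}e^{-3N}\le1/M\le\Lambda^{-k}$, and clipping bounds the error on that event.

Taking also $C_\star\ge q^{-2}$ and using $k>k_--1$ completes the proof. ∎

### B.4 Proof of Proposition 1

Each sample covariance is distributed as $XX^{\mathsf T}/(R-1)$, where $X$ is an $N\times(R-1)$ standard Gaussian matrix. Its rank is below $R$, so

$$F(\hat\Sigma_i,Q\hat\Sigma_jQ^{\mathsf T})^2\le\frac RN\,\tau(\hat\Sigma_iQ\hat\Sigma_jQ^{\mathsf T}).$$

Apply Jensen's inequality and Lemma 1 with $k=2$. With probability tending to one, the average of $F$ over stimuli is at most $C(\sqrt{R/N}+\sqrt{N/(MR)})=o(1)$ for every $Q$. The average of $\tau\hat\Sigma_i+\tau\hat\Sigma_j$ tends to $2$, and the mean cost is nonnegative. ∎

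## C Appendix: Lower Bounds

We use the standard two-prior argument. Suppose that two priors give data laws within $0.1$ in total variation. Suppose also that the target is at least $a+\epsilon$ under one and at most $a$ under the other, each with probability at least $0.9$. Then the minimax error is at least $c\epsilon$.

### C.1 Proof of Lemma 3

Put $h=\lfloor p/2\rfloor$, $L=\lceil12(R+\log M)\rceil$ and $t=(2L/h)^k$. For large $C_0$, the hypothesis implies

$$L\le h/100,\qquad Mt\le1/10.$$

**Step 1: The effect of observing a link.** Given $G$, the matrix $UG$ reveals exactly the coset of $U$ modulo the stabilizer of $G$. This stabilizer is a uniformly random conjugate of $O(p-R)$. Under the free prior, conditional expectation is therefore the orthogonal projection that averages over it.

By Schur's lemma and (R1), the expectation of this projection acts on the $V_\lambda$-isotypic part of $L^2(O(p))$ as the scalar

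$$r_\lambda=s_\lambda(1^R)/d_\lambda$$

when $\lambda$ has at most $R$ rows. It annihilates all other parts.

Suppose a prior on the $Mk$ links has density $\phi\in L^2$ relative to the free prior. The likelihood ratio of the observations is the conditional expectation of $\phi$. Hence

$$1+\chi^2=\sum_\pi r_\pi\|\phi_\pi\|_2^2,\tag{10}$$

where $\phi_\pi$ are the isotypic components on $O(p)^{Mk}$, and $r_\pi$ is the product of the corresponding scalars.

The closed prior may be singular. In that case, convolve it with a heat kernel, which can only shrink its Fourier components, and let the time tend to zero. Total variation is lower semicontinuous under weak convergence. So it suffices to bound the right side of (10).

**Step 2: Fourier components of the closed prior.** Write $\pi_\lambda$ for an irreducible representation. Given the $\tilde Q_{ma}$, the law of one stimulus has Fourier series

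$$\sum_\lambda d_\lambda\operatorname{Tr}\pi_\lambda(sU_{mk}\tilde Q_{mk}\cdots U_{m1}\tilde Q_{m1}).$$

In particular, all its links carry the same representation. Averaging over $O_{ma}$ replaces $\pi_\lambda(\tilde Q_{ma})$ by $\pi_\lambda(Q_a\oplus I)\Pi_\lambda$, where $\Pi_\lambda$ projects onto the $O(p-n)$-fixed space. Let $\psi_\lambda$ be the character of $O(n)$ on that space.

By Schur orthogonality in each link, the $\lambda$-terms for two alignments $(Q_a)$ and $(Q'_a)$ have inner product

$$d_\lambda^{2-k}\prod_{a=1}^k\psi_\lambda(Q_a^{\mathsf T}Q'_a).$$

Multiply over stimuli and average over both alignments. The component indexed by $(\lambda_1,\dots,\lambda_M)$ then has squared norm $D^{2-k}J^k$, where

$$D=\prod_md_{\lambda_m},\qquad J=\mathbb E_Q\prod_m\psi_{\lambda_m}(Q),$$

and $Q$ is Haar in $O(n)$.

The number $J$ is the dimension of a space of invariants, so $0\le J\le D$ and $D^{2-k}J^k\le J^2$. The fixed space embeds in $\mathbb S_\lambda(\mathbb C^n)$, by (R2) when $p=n$ and by (R1) when $p\ge300n$. Therefore

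$$1+\chi^2\le\sum_{\lambda_1,\dots,\lambda_M}\Big(\prod_mr_{\lambda_m}^k\Big)\Big(\mathbb E_Q\prod_ms_{\lambda_m}(Q)\Big)^2.\tag{11}$$

**Step 3: Separating short and long rows.** Let $(x)_\ell=x(x+1)\cdots(x+\ell-1)$ and $w_\ell=((R)_\ell/(h)_\ell)^k$. By (R2) and the hook-content formula,

$$r_\lambda\le\prod_{(a,b)\in\lambda}\frac{R+b-a}{h+b-a}\le\prod_{(a,b)\in\lambda}\frac{R+b-1}{h+b-1}.$$

So $r_\lambda^k$ is at most the product of $w_\ell$ over the row lengths $\ell$ of $\lambda$. For $\ell\le L$ we have $w_\ell\le t^\ell$.

Let $\nu$ consist of the rows of $\lambda$ of length at most $L$. By Pieri's rule, $\mathbb S_\lambda$ embeds in the tensor product of $\mathbb S_\nu$ with one symmetric power for each remaining row. This replacement can only increase the dimensions in (11). Now sum over all $\nu$ and all multisets of long rows, using Cauchy's identity $\sum_\nu t^{|\nu|}s_\nu(Q)s_\nu(Q')=\det(I-tQ\otimes Q')^{-1}$. We get

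$$1+\chi^2\le\mathbb E_{Q,Q'}\Big[\det(I-tQ\otimes Q')^{-M}\prod_{\ell>L}\big(1-w_\ell\,s_{(\ell)}(Q)s_{(\ell)}(Q')\big)^{-M}\Big].$$

The series converge absolutely, by $t<1$ and Step 5. The determinant is positive, and $|s_{(\ell)}(Q)|\le(n)_\ell/\ell!$. With $\xi_\ell=w_\ell((n)_\ell/\ell!)^2$, it follows that

$$1+\chi^2\le\mathbb E\det(I-tQ\otimes Q')^{-M}\cdot\prod_{\ell>L}(1-\xi_\ell)^{-M}.\tag{12}$$

**Step 4: Short rows.** By Molien's formula, the first factor of (12) is the Hilbert series of the invariants in (R3). A product of traces of total degree $2e$ is specified by a composition of $e$ and a sequence of $2e$ indices. There are at most $2^eM^{2e}$ such products. So this factor is at most $\sum_e(2M^2t^2)^e\le1/0.98$.

**Step 5: Long rows.** Put $b=h/100$ and

$$y_\ell=\frac{(R)_\ell}{\ell!}\,\frac{(b)_\ell}{(h)_\ell}.$$

We claim that $\xi_\ell\le y_\ell^2$. For $k=2$ this follows from $n\le b$. For $k\ge10$,

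$$\sqrt{\xi_\ell}\le\frac{(R)_\ell}{\ell!}\,\frac{(n)_\ell}{(h)_\ell}\Big(\frac{(R)_\ell}{(h)_\ell}\Big)^4.$$

The claim then follows from $R\le b$ and, since $n\le3h$,

$$\frac{n+e}{h+e}\Big(\frac{R+e}{h+e}\Big)^3\le\exp\Big(\frac{n-h-3(h-R)}{h+e}\Big)\le1\qquad(e\ge0).$$

Now $y_L\le2^{L+R}50^{-L}\le12^{-L}$. For $\ell\ge L$ we have $h\ell/(h+\ell)\ge L/2\ge6R$, so

$$\frac{y_{\ell+1}}{y_\ell}\le\exp\Big(\frac R\ell-\frac{0.99h}{h+\ell}\Big)\le e^{-2/\ell}\le\Big(\frac\ell{\ell+1}\Big)^2.$$

Thus $\sum_{\ell>L}y_\ell\le Ly_L\le e^{-L}$, and $M\sum_{\ell>L}\xi_\ell\le Me^{-2L}\le e^{-24}$.

Equation (12) now gives $\chi^2\le0.03$. The total variation distance is at most $\frac12\sqrt{\chi^2}<0.1$. ∎

### C.2 Proof of Theorem 2: too few stimuli

Let $k_1=\log M/\log(N/(\Lambda R))$, so that $k_+=\min\{R/2,k_1\}$. Fix a constant $k_0\ge10$ with $q^{k_0}\le1/5$. Let $k=2d$ be the smallest even integer that is at least $\max\{k_0,k_1\}$, and put $p=n=\lfloor N/k\rfloor$.

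We have $k_1\le\log M/\log C_\star$. For large $C_\star$ it follows that

$$k\le\log M,\qquad q^k\ge cM^{-1/4},\qquad\frac{C_0(R+\log M)}n\le\frac{\Lambda R}N.\tag{13}$$

In particular, Lemma 3 applies. We prove that $\mathfrak R\ge cq^kk^{-3/2}$, which gives the theorem when $k_+=k_1$.

**The networks.** Write $\mathbb R^N=E_0\oplus E_1\oplus\dots\oplus E_k$, with $\dim E_a=n$ for $a\ge1$. Let $\mathcal G$ be the group of block-diagonal orthogonal matrices. All responses are centered Gaussians. Independently, each stimulus is a *ring* with probability $\alpha$ and an *anchor* otherwise. The constant $\alpha\le1/2$ is chosen below.

At an anchor, both networks have covariance $\Sigma(\bigoplus_{a=0}^k\epsilon_aI_{E_a})$, with fresh independent uniform signs $\epsilon_a$.

At a ring, regard the link $U_a$ as a map $E_a\to E_{a+1}$, with $E_{k+1}=E_1$. Let $S$ act on $E_a\oplus E_{a+1}$ as

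$$\begin{pmatrix}0&U_a^{\mathsf T}\\U_a&0\end{pmatrix}$$

for odd $a$, and define $S'$ in the same way for even $a$. Both are the identity on $E_0$. The two covariances are $\Sigma(S)$ and $\Sigma(S')$. Since $S^2=I$, we have $\Sigma(S)^{1/2}=\sigma(I+qS)$.

For a standard Gaussian $g$, the pair $(g,U_ag)$ has covariance $I+S$ or $I+S'$ on its two blocks. By (3), scaling it and adding white noise simulates a trial. Hence the data laws under the free and closed priors are within $0.1$ in total variation.

**The cost of a ring.** On $E_0^\perp$, both $S$ and $S'$ are traceless symmetric involutions. By Jordan's lemma, this space splits into planes on which both act as reflections; tracelessness lets us pair up any common eigenvectors.

Consider a plane on which $SS'$ rotates by $\theta$, and let $X=(I+qS)(I+qS')$ there. Then

$$\|X\|_*^2=\|X\|_F^2+2|\det X|=2(1+q^2)^2+8q^2\cos\theta+2(1-q^2)^2=4|1+q^2e^{\mathrm i\theta}|^2.$$

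The matrix $SS'$ moves even blocks two steps forward and odd blocks two steps backward. Let $\Theta=U_k\cdots U_1$. On $E_0^\perp$, the trace of $(SS')^u$ vanishes unless $d$ divides $u$, and equals $k\operatorname{Tr}\Theta^l$ when $u=ld$. Therefore

$$F(\Sigma(S),\Sigma(S'))=\text{const}+\frac{2\sigma^2k}N\sum_{l\ge1}f_{ld}(q^2)\operatorname{Tr}\Theta^l,\tag{14}$$

where the constant does not depend on the links.

Let $\beta(Q)$ be the expected cost of a ring under the free prior, where $\mathbb E\operatorname{Tr}\Theta=0$. For the closed prior, take $s=\operatorname{sign}f_d(q^2)$. Let $Q^\circ\in\mathcal G$ have blocks $Q_a$ for odd $a$, $Q_a^{\mathsf T}$ for even $a\ge2$, and $I$ on $E_0$. By (4), conjugating $S'$ by $Q^\circ$ makes $\Theta=sI$ at every ring. By (14) and (6), each ring then has the same cost $\beta^\circ$, and

$$\beta(I)-\beta^\circ\ge\frac{4\sigma^2kn}N|f_d(q^2)|\Big(1-\frac{2q^k}{1-q^k}\Big)\ge cq^kk^{-3/2}.\tag{15}$$

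Anchors cost nothing at $Q^\circ$. So under the closed prior, with probability at least $0.9$,

$$\rho^2\le\alpha\beta^\circ+C/\sqrt M.\tag{16}$$

It remains to show that under the free prior no alignment does much better than $I$.

**Anchors penalize leaving $\mathcal G$.** Put $\delta(Q)^2=\min_{Q_0\in\mathcal G}\|Q-Q_0\|_F^2/N$. Let $s_e\in[0,1]$ be the singular values of the diagonal blocks of $Q$. Taking $Q_0$ to consist of the polar factors of these blocks gives

$$N\delta(Q)^2\le2\sum_e(1-s_e)\le2\sum_e(1-s_e^2)=2\sum_{a\ne b}\|Q_{ab}\|_F^2.$$

By (5), an anchor costs at least $(c/N)\sum_{\epsilon_a\ne\epsilon_b}\|Q_{ab}\|_F^2$. Except with probability $(k+1)^2e^{-M/32}$, every pair $a\ne b$ has opposite signs at $M/8$ or more anchors. The anchors then contribute at least $c\,\delta(Q)^2$ to the objective, with $c$ independent of $\alpha$.

**Rings gain at most quadratically.** We claim that

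$$\beta(Q)\ge\beta(I)-C\delta(Q)^2.\tag{17}$$

Under the free prior, $S$ and $S'$ are independent, and each has a law invariant under conjugation by $\mathcal G$. So $\beta(Q_0Q)=\beta(Q)$ for $Q_0\in\mathcal G$, and we may assume that $I$ is a nearest point of $\mathcal G$ to $Q$.

Write $\Sigma=\Sigma(S)$ and $\Sigma'=\Sigma(S')$. Put $X=\Sigma^{1/2}\Sigma'^{1/2}$, $Y=\Sigma^{1/2}(Q-I)\Sigma'^{1/2}$ and $|X|=(X^{\mathsf T}X)^{1/2}\succeq I$. For any $Z$ we have $2\|Z\|_*\le\operatorname{Tr}|X|+\operatorname{Tr}(Z|X|^{-1}Z^{\mathsf T})$. Taking $Z=X+Y$ gives

$$\mathbb E\|X+Y\|_*\le\mathbb E\|X\|_*+\langle\Omega,Q-I\rangle+\tfrac{\kappa^2}2\|Q-I\|_F^2,\qquad\Omega=\mathbb E\big[\Sigma^{1/2}X|X|^{-1}\Sigma'^{1/2}\big].$$

The matrix $\Omega$ commutes with $\mathcal G$. It is therefore block diagonal and scalar on each block, hence symmetric. Also $\|\Omega\|\le\kappa$. Since $Q+Q^{\mathsf T}-2I=-(Q-I)^{\mathsf T}(Q-I)$, the linear term is at most $\frac\kappa2\|Q-I\|_F^2$. This proves (17).

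**Uniform concentration.** Fix $Q$. The cost of a ring is $C/\sqrt N$-Lipschitz in its links. Given their determinants, it is sub-Gaussian with variance proxy $C/(nN)\le Ck/N^2$.

Multiplying one link by a reflection changes $S$ or $S'$ by a matrix of rank at most two, and so changes the cost by at most $C/N$. By bounded differences, the conditional mean, as a function of the $k$ determinants, is also sub-Gaussian with proxy $Ck/N^2$.

Condition on which stimuli are rings, and take a union bound over a $1/M$-net of $O(N)$ of size at most $(3M)^{N^2}$. With probability at least $0.99$,

$$\sup_Q\Big|\sum_{\text{rings }m}\big(W_{z_m}(Q)-\beta(Q)\big)\Big|\le C\sqrt{Mk\log M}.$$

**Conclusion.** The fraction of rings is within $C/\sqrt M$ of $\alpha$ with probability at least $0.99$. Choose $\alpha$ small enough that the anchor penalty exceeds $\alpha$ times the gain in (17). Under the free prior, with probability at least $0.9$,

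$$\rho^2\ge\alpha\beta(I)-C(\log M)/\sqrt M.\tag{18}$$

By (13), the gap (15) dominates the fluctuations in (16) and (18) when $M\ge C_\star$. The two-prior argument gives $\mathfrak R\ge cq^kk^{-3/2}$.

Given $(Q_a)$, the stimuli are independent and identically distributed. The bounds (16) and (18) hold for $\rho_P^2$ without the fluctuation terms, so the same lower bound holds for that target. ∎

### C.3 Proof of Theorem 2: too few repeats

Suppose now that $k_+=R/2\le k_1$. Network $j$ always responds with $\mathcal N(0,I)$. In network $i$, each pair of a neuron and a stimulus has a parameter $\theta\in[-\pi,\pi]$. Its responses are independent copies of $g+b\epsilon$, where $g\sim\mathcal N(0,1)$, $b=\sqrt{\kappa-1}$, and $\epsilon$ is an independent sign with mean $\sin(\theta/2)$. The second moment is $\kappa$, and the variance is

$$\kappa-(\kappa-1)\sin^2(\theta/2)=\sigma^2|1+qe^{\mathrm i\theta}|^2\in[1,\kappa].$$

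We check the Lipschitz condition in (1). Let $\Psi$ be the distribution function of a response, let $\Phi$ be that of $g$, and put $T=\Psi^{-1}\circ\Phi$. Then $|T(y)-y|\le b$. The ratio $\omega=\Phi'/\Phi$ is decreasing, so $\Psi'(x)/\Psi(x)\ge\omega(x+b)$. Hence $T'(y)\le\omega(y)/\omega(y+2b)$. This is bounded on $y\le0$, because $\omega(y)\sim|y|$ as $y\to-\infty$. Reflection handles $y\ge0$. We take $B_0(\kappa)$ to be the larger of this bound and $\sqrt\kappa$.

The objective does not depend on $Q$. It is the average of $\kappa+1-2\sigma|1+qe^{\mathrm i\theta}|$ over the $MN$ parameters.

Let $u=\lfloor R/2\rfloor+1$, and draw the parameters independently from one of the two densities $(1\pm\cos u\theta)/(2\pi)$. The law of $R$ repeats is a polynomial of degree at most $R$ in $\sin(\theta/2)$. Odd powers integrate to zero under both densities, and even powers are trigonometric polynomials of degree below $u$. So the two priors give identical data laws.

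By (6), the expected values of $\rho^2$ differ by $4\sigma|f_u(q)|\ge cq^uu^{-3/2}$. Since $u\le k+1$, (13) shows that this dominates the standard deviation $C/\sqrt{MN}$. The two expected values are also the values of $\rho_P^2$. The two-prior argument completes the proof of Theorem 2. ∎

## D Appendix: Proof of Theorem 3

**Upper bound.** Define $\Delta$ as in (2), with $\mathcal B^2(\Sigma,\Sigma')$ replaced by $\frac14\|\Sigma-\Sigma'\|_F^2$. By (5), $\rho^2\le\Delta\le\kappa\rho^2$. If $\eta>1$, return zero. Otherwise estimate $\Delta$ as in Section 3.1, with two batches.

The covariance cost consists of three words of length two. By Lemma 1, their uniform error is at most $C\eta$, except with probability $3e^{-3N}$. By (9) and Markov's inequality, the error in the mean cost is at most $C\sqrt{N/(MR)}\le C\eta$ with probability at least $0.95$. This proves (a).

**Lower bound.** Apply Lemma 3 with $k=2$, $s=1$, $n=\lfloor N/2\rfloor$ and

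$$p=\big\lceil\max\{300n,\ C_0(R+\log M)\sqrt M\}\big\rceil.$$

Let $X_m$ and $Y_m$ be the upper-left $n\times n$ corners of $U_{m1}$ and $U_{m2}^{\mathsf T}$. Put

$$S(X)=\begin{pmatrix}0&X^{\mathsf T}\\X&0\end{pmatrix},$$

padded by a zero if $N$ is odd. The responses are centered Gaussians with covariances $\Sigma(S(X_m))$ and $\Sigma(S(Y_m))$. They can be simulated from the first $n$ coordinates of $g$ and $Ug$, as in App. C.2. So the two data laws are within $0.1$ in total variation.

Under the closed prior, (4) gives $Y_m=Q_2X_mQ_1$ for every $m$. The single matrix $Q_1^{\mathsf T}\oplus Q_2$ conjugates every $S(X_m)$ to $S(Y_m)$, so $\rho=0$.

Under the free prior, $\|X_m\|_F^2$ and $\|Y_m\|_F^2$ have mean $n^2/p$ and second moment at most $3n^4/p^2$. By Chebyshev's inequality, for $M\ge C$ both of their sums over $m$ lie within a factor of two of $Mn^2/p$, with probability at least $0.99$.

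Condition on such values of the $Y_m$. For fixed contractions $T,T'$, the sum $\sum_m\operatorname{Tr}(S(X_m)TS(Y_m)T')$ is linear in the links $U_{m1}$. It is centered given their determinants, and sub-Gaussian with proxy $CMn^2/p^2$. A union bound over $1/4$-nets shows that its supremum over $T,T'$ is at most $CN\sqrt M\,n/p$, with probability at least $0.99$. By (5), for $M\ge C$,

$$\rho^2\ge\frac c{MN}\min_Q\sum_m\|S(X_m)-QS(Y_m)Q^{\mathsf T}\|_F^2\ge\frac{c\,n^2}{Np}\Big(1-\frac C{\sqrt M}\Big)\ge c'\,\frac Np.$$

Here $c'>0$ depends only on $\kappa$, and this is the separation claimed in (b). The two error probabilities of any test sum to at least $1-0.1-0.02>2/3$. ∎
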